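# Line Trees and Hybrid Probabilistic Inference: Hardness and Message Passing on Every Primal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) performs probabilistic inference over continuous and discrete variables under logical and linear constraints. Its complexity has been described through the treewidth and diameter of the primal graph: balanced trees admit quasi-polynomial message passing, while chains and a family of treewidth two are #P-hard. We give upper and lower bounds for every primal graph $G$. They depend on $\lambda(G)$, the number of vertices in a largest subgraph of $G$ that is the line graph of a tree. A new message passing scheme solves problems of size $N$ exactly in time $N^{O(\lambda\cdot\mathrm{tw})}\le N^{O(\lambda^2)}$. Under the Exponential Time Hypothesis, every single graph requires exponent $\Omega(\lambda)$, and some require $\Omega(\lambda\cdot\mathrm{tw})$. This determines the optimal exponent up to a constant factor on every graph of bounded treewidth. Under a non-uniform version of the hypothesis, it also shows that an arbitrary graph class admits quasi-polynomial inference exactly when $\lambda$ is polylogarithmic. For hierarchical models whose parts may be repeated, the exponent of our scheme is optimal up to an absolute constant factor at every treewidth.

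## 1 Introduction

Probabilistic models of physical and economic systems often tie real quantities together by hard rules. In a supply network, for example, what leaves a depot is limited by what arrives, and the admissible load of a vehicle depends on discrete choices such as its route. Weighted model integration (WMI) [2] expresses such rules as an SMT formula and computes probabilities by integrating a weight function over its models. Its unweighted form is model integration (MI).

Zeng, Yan, Morettin, Vergari and Van den Broeck [19] asked which dependency structures make this task tractable. They proved that MI is #P-hard on chains, and on a family of primal graphs with treewidth two and logarithmic diameter. They also gave a quasi-polynomial message passing algorithm for balanced trees, and concluded that a balanced tree is both sufficient and necessary for efficient inference. Later work extended the algorithm to richer weights [20] and drew the same boundary [21].

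These hardness theorems concern two particular families, and they leave a given loopy graph unclassified. Treewidth and diameter cannot classify it. The hard family of treewidth two consists of complete binary trees in which siblings are joined by an edge. Subdividing the sibling edges keeps the treewidth at two. It also keeps the diameter, the treedepth and the length of a longest path at $\Theta(\log n)$. Yet we will see that inference becomes quasi-polynomial.

The two families are separated by $\lambda(G)$, the number of vertices in a largest subgraph of $G$ that is the line graph of a tree.

| Primal graph on $n$ variables | Treewidth | Diameter | $\lambda$ | Exact inference |
|---|---|---|---|---|
| chain | 1 | $n-1$ | $n$ | #P-hard [19] |
| complete binary tree | 1 | $\Theta(\log n)$ | $\Theta(\log n)$ | quasi-polynomial [18, 19] |
| the same, siblings joined | 2 | $\Theta(\log n)$ | $n$ | #P-hard [19] |
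| the same, sibling edges subdivided | 2 | $\Theta(\log n)$ | $\Theta(\log n)$ | quasi-polynomial (Theorem 7) |
| $K_{s,n-s}$ with $s$ polylogarithmic | $s$ | 2 | $2s+1$ | quasi-polynomial (Theorem 7) |

We make two contributions. The first is a lower bound for every primal graph, which contains both hardness theorems of [19]. The second is an exact message passing algorithm for every primal graph. Let $e(G)$ be the best exponent $c$ for which WMI problems of size $N$ on $G$ can be solved in time $O(N^c)$. Together the results give
$$\Omega(\lambda(G))\;\le\; e(G)\;\le\; O(\lambda(G)\cdot \mathrm{tw}(G))\;\le\; O(\lambda(G)^2),$$
where the constants are absolute and the lower bound assumes the Exponential Time Hypothesis. Neither $\lambda$ nor $\lambda\cdot\mathrm{tw}$ can be improved in general. The bounds locate the boundary of quasi-polynomial inference for all graph classes. A refinement determines the exponent of hierarchical models up to a constant factor.

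Section 2 fixes the setting. Section 3 presents the lower bounds, and Section 4 the algorithm and the resulting classification. Section 5 discusses earlier work. Complete proofs are in the Appendix.

## 2 Background

**Notation.** Variables are written in uppercase and their values in lowercase. We write $[\![\cdot]\!]$ for the indicator of a condition. For a set $D$ of vertices of a graph, $\partial D$ is the set of vertices outside $D$ with a neighbor in $D$. We call $D$ connected if it induces a connected subgraph.

**SMT formulas and primal graphs.** An SMT($\mathcal{LRA}$) formula $\Delta$ is here a CNF over real variables $X_1,\dots,X_n$. Each atom compares a nonconstant affine function with integer coefficients to zero. Every variable has a lower and an upper bound, given by unit clauses. Boolean variables can be replaced by real ones without changing the dependency structure [18, Proposition 3.4].

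The *primal graph* of $\Delta$ has the variables as vertices, two being adjacent when some clause mentions both. We assume that it has at least one edge.

**Weighted model integration.** Some literals $\ell$ of $\Delta$ carry a weight $w_\ell$, a rational polynomial in the variables of $\ell$. The task is to compute the rational number
$$\mathsf{WMI}(\Delta,w)=\int_{\mathbb R^n}[\![x\models\Delta]\!]\prod_{\ell:\;x\models \ell}w_\ell(x)\,dx .$$
Without weights this is the volume $\mathsf{MI}(\Delta)$. The size $N$ of a problem is its bit length, with coefficients in binary and degrees in unary. Running times refer to a random access machine and include the cost of arithmetic on long numbers.

For a class $\mathcal C$ of graphs, the *exponent* $e(\mathcal C)$ is the infimum of all $c\ge1$ such that problems with primal graph in $\mathcal C$ can be solved in time $O(N^c)$. We write $e(G)$ for $e(\{G\})$. The hidden constant may then depend arbitrarily on $G$.

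**Pseudo trees.** A pseudo tree of a connected set $D$ is obtained by choosing a root $v\in D$ and attaching to it a pseudo tree of each component of $D\setminus\{v\}$. A pseudo tree $T$ of $G$ consists of one such tree for each component of $G$.

Let $D_v$ be the set of vertices in the subtree of $v$, and let $W_v=\partial D_v$. The set $D_v$ is connected, and $W_v$ consists of ancestors of $v$. The *width* of $T$ is $\omega(T)=\max_v|W_v|$. The minimum width of a pseudo tree is the treewidth $\mathrm{tw}(G)$ [1, 6].

**Complexity assumptions.** Call a Boolean 3-CNF with at most $\nu$ variables and at most $\nu$ clauses a *$\nu$-formula*.

- The Exponential Time Hypothesis (ETH) says that, for some $\gamma>0$, satisfiability of $\nu$-formulas cannot be decided in time $O(2^{\gamma\nu})$. This form is equivalent to the usual one by the sparsification lemma [9]. The symbol $\gamma$ always denotes this constant.
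- *Non-uniform ETH* says that, for some $\gamma'>0$ and all large $\nu$, no Boolean circuit of size $2^{\gamma'\nu}$ decides satisfiability of $\nu$-formulas.
- The Strong ETH (SETH) [8] says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

All our conditional lower bounds hold already for deciding whether $\mathsf{MI}(\Delta)>0$.

## 3 On the hardness of MI over an arbitrary primal graph

A linear constraint can add up the variables of a clique, and a variable shared by two cliques can carry a partial sum from one to the other. The following notion measures how long such a computation can be.

A **line tree** in $G$ is a tree $\tau$ whose edges are labeled by distinct vertices of $G$, so that edges with a common endpoint have adjacent labels. We call the nodes of $\tau$ *junctions*, and its number of edges its *size*. The **line-tree number** $\lambda(G)$ is the largest size of a line tree in $G$. Equivalently, it is the largest number of vertices in a subgraph of $G$ that is the line graph of a tree.

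A path on $k$ vertices in $G$ gives a line tree of size $k$. A junction of degree three or more needs a triangle in $G$. So in a triangle-free graph, $\lambda$ is the number of vertices on a longest path, and in a tree it is the diameter plus one. Triangles can make $\lambda$ exponentially larger than every path: the binary tree with siblings joined is itself the line graph of a tree.

**Theorem 1.** *Given a graph $G$, a line tree of size $k$ in $G$, and nonempty finite sets $L_0,\dots,L_k\subset\mathbb Z$, one can construct in polynomial time a formula $\Delta$ with primal graph $G$ such that*
$$k^k\cdot\mathsf{MI}(\Delta)=\big|\{(s_0,\dots,s_k)\in L_0\times\dots\times L_k: s_0+\dots+s_k=0\}\big| .$$
*Consequently:*

*(a) MI is #P-hard on every graph class for which a member, together with a line tree of size $k$ in it, can be produced in time polynomial in $k$.*

*(b) Under ETH, $e(G)\ge\gamma\lambda(G)/4$ for every graph $G$.*

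*Sketch of proof.* Read the variables as flows on the edges of the line tree, and require the net outflow of junction $i$ to be close to an element of $L_i$. The outflows sum to zero, and each solution contributes the same volume. See Appendix A.1. ∎

Both hard families of [19] have $\lambda=n$, so their Theorems 1 and 2 are cases of part (a).

There is a second source of hardness. Each variable of a separator can store many digits, and line trees behind the separator can read them. Let $D$ be connected and $Y\in\partial D$. The **capacity** $\kappa(Y,D)$ is the largest size of a line tree in which $Y$ labels an edge at a leaf and all other labels lie in $D$. Note that $2\le\kappa(Y,D)\le\lambda(G)$. The **load** of $D$ is
$$\mu(D)=\sum_{Y\in\partial D}\kappa(Y,D).$$

Let $G^t_D$ be obtained from $G$ by replacing $D$ with $t$ copies. Each copy is joined to $\partial D$ as $D$ was, and there are no edges between copies. This is the structure of a model in which $D$ lies on a plate.

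**Theorem 2.** *Let $D$ be a connected vertex set of a graph $G$, and let $\mathcal C=\{G^t_D:t\ge1\}$. Then $e(\mathcal C)\ge\gamma\mu(D)$ under ETH, and $e(\mathcal C)\ge\mu(D)$ under SETH.*

*Sketch of proof.* Split a Boolean assignment into $\mu(D)$ digits, and store $\kappa(Y,D)$ of them in each $Y\in\partial D$. Each copy of $D$ checks one clause by choosing a literal and reading it through a line tree. See Appendix A.2. ∎

The same effect occurs in single graphs.

**Theorem 3.** *For all $s\ge1$ and $k\ge2$ there is a graph $G_{s,k}$ with treewidth at most $s+1$ and line-tree number at most $4s+2k$ such that, under ETH, $e(G_{s,k})\ge\gamma sk/4$.*

*Sketch of proof.* Store $k$ digits in each of $s$ variables, and use one small subgraph for each triple of digits. See Appendix A.3. ∎

Taking $k\ge s$, ETH therefore excludes running time $f(G)\,N^{o(\lambda\cdot\mathrm{tw})}$ for every function $f$.

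## 4 LT-WMI: message passing over an arbitrary primal graph

On a loopy graph, messages are piecewise polynomials in several variables. Integrating out a variable compares every pair of its bounds, so a direct implementation may square the number of boundary hyperplanes at each step. Our scheme, LT-WMI, keeps only hyperplanes that come from line trees. We show that the others never separate different polynomials.

**Propagation scheme.** Fix a pseudo tree $T$ of the primal graph. The variables of a clause form a clique, so they lie on one root-to-leaf path. Assign each clause to its deepest variable, and assign each weighted literal along with one clause that contains it. Let $f_v$ be the product of the clause indicators and the factors $w_\ell^{[\![\ell]\!]}$ assigned to $v$. It depends only on $x_v$ and $y=x_{W_v}$.

The message sent by $v$ is
$$\mathsf m_v(y)=\int\prod_{u\in D_v}f_u\;dx_{D_v}=\int_{\mathbb R}f_v(x_v,y)\prod_{c\in\mathsf{ch}(v)}\mathsf m_c(x_{W_c})\;dx_v. \tag{1}$$
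The second equality is Fubini's theorem, and $W_c\subseteq W_v\cup\{v\}$ for every child $c$. Root messages are numbers, and their product is $\mathsf{WMI}(\Delta,w)$.

**Walls and cells.** The *rows* of $v$ are the affine functions of the atoms in clauses that mention a variable of $D_v$. Write each row as
$$h(x,y)=a_h\cdot x+\beta_h(y),\qquad x=x_{D_v}.$$
A *minimal dependency* is an inclusion-minimal set $C$ of rows for which the family $(a_h)_{h\in C}$ is linearly dependent. The relation $\sum_{h\in C}z_ha_h=0$ is unique up to scale, and every $z_h$ is nonzero. Put
$$g_C(y)=\sum_{h\in C}z_h\,h(x,y)=\sum_{h\in C}z_h\,\beta_h(y).$$
If $g_C$ is not constant, the hyperplane $g_C=0$ is a *wall* of $v$. The *cells* of $v$ are the open regions into which the walls cut $\mathbb R^{W_v}$. A root has a single cell.

**Proposition 4.** *The message $\mathsf m_v$ is a polynomial on each cell of $v$.*

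The next statement connects the algorithm to Section 3. Its proof arranges the rows of a minimal dependency as the junctions of a line tree.

**Proposition 5.** *If $g_C$ depends on $Y\in W_v$, then $|C|\le\kappa(Y,D_v)$. Hence $v$ has at most $N^{\lambda(G)}$ walls and at most $N^{\mu(D_v)}$ cells.*

**Messages.** By Proposition 4, the polynomial on a cell is determined by its values near any one point. We can therefore order the integration bounds at one sample point, although this order may change elsewhere in the cell. Let $F_v$ consist of the affine functions of the atoms assigned to $v$, together with one defining function for each wall of each child of $v$.

> **Algorithm 1: LT-WMI**$(\Delta,w,T)$
>
> For each $v$, children before parents, list the walls and cells of $v$. Then, for each cell $\Omega$:
>
> 1. Solve $f=0$ for $x_v$, for each $f\in F_v$ that involves $x_v$. Let $\rho_1(y),\dots,\rho_r(y)$ be the distinct solutions.
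> 2. Pick $y^*\in\Omega$ at which the $\rho_i$ have distinct values and no member of $F_v$ that is free of $x_v$ vanishes. Renumber so that $\rho_1(y^*)<\dots<\rho_r(y^*)$.
> 3. For each $i<r$, take the point with $y=y^*$ and $x_v$ midway between $\rho_i(y^*)$ and $\rho_{i+1}(y^*)$. Let $p_i(x_v,y)$ be the product of the polynomial pieces of $f_v$ and of the children's messages at this point.
> 4. Store $P_{v,\Omega}(y)=\sum_{i<r}\int_{\rho_i(y)}^{\rho_{i+1}(y)}p_i(x_v,y)\,dx_v$.
>
> Return the product of the numbers stored at the roots.

**Complexity of LT-WMI.** Define the loads of a pseudo tree and of a graph by
$$\mu(T)=\max_v\mu(D_v),\qquad \mu(G)=\min_T\mu(T).$$

**Proposition 6.** *Every pseudo tree $T$ of $G$ satisfies $\lambda(G)\le2\mu(T)$ and $\omega(T)\le\mu(T)$. Moreover, $\mu(G)\le\lambda(G)\,\mathrm{tw}(G)$ and $\mathrm{tw}(G)<\lambda(G)$.*

**Theorem 7.** *Given a WMI problem of size $N$ with primal graph $G$ and a pseudo tree $T$, LT-WMI computes its exact value in time*
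$$N^{\mu(T)+O(\lambda(G)+\omega(T))}.$$
*A pseudo tree of minimum load can be found in time $N^{O(\mu(G))}$. Hence every WMI problem can be solved in time*
$$N^{O(\mu(G))}\le N^{O(\lambda(G)\cdot\mathrm{tw}(G))}\le N^{O(\lambda(G)^2)}.$$

*Sketch of proof.* Proposition 5 bounds the number of cells, and each cell takes time $N^{O(\lambda+\omega)}$. A common denominator for all messages keeps the coefficients within this bound. See Appendix A.7. ∎

**The boundaries of tractability.** We now combine the upper and lower bounds, beginning with single graphs.

**Corollary 8.** *Under ETH, every graph satisfies $\Omega(\lambda(G))\le e(G)\le O(\lambda(G)\,\mathrm{tw}(G))$, with absolute constants. In particular, $e(G)=\Theta(\lambda(G))$ on graphs of bounded treewidth. Up to constant factors, complete graphs attain the lower bound, and the graphs $G_{s,k}$ with $k\ge s$ attain the upper bound.*

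For a class $\mathcal C$, let $\lambda_{\mathcal C}(n)$ be the largest line-tree number of a member with at most $n$ vertices. The next result needs no closure property of $\mathcal C$ and no bound on its treewidth.

**Corollary 9.** *Assume non-uniform ETH. On any class $\mathcal C$ of primal graphs, WMI can be solved*

*(a) in polynomial time if and only if $\lambda_{\mathcal C}(n)=O(1)$;*

*(b) in quasi-polynomial time if and only if $\lambda_{\mathcal C}(n)\le(\log n)^{O(1)}$;*

*(c) in time $2^{N^{o(1)}}$ if and only if $\lambda_{\mathcal C}(n)\le n^{o(1)}$.*

*The same holds for MI. The "if" directions are unconditional.*

Finally, call a class $\mathcal P$ of pairs $(G,T)$ *hierarchical* if it is closed under replacing the subtree $D_v$ of a non-root vertex by any number of copies, in both $G$ and $T$. Define $e(\mathcal P)$ as before, with $T$ supplied in the input.

**Corollary 10.** *Let $\mathcal P$ be hierarchical, and let $\mu,\lambda,\omega$ be the suprema of $\mu(T),\lambda(G),\omega(T)$ over $\mathcal P$. Under ETH, $e(\mathcal P)=\Theta(\mu)$, with absolute constants. Under SETH,*
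$$\mu\le e(\mathcal P)\le\mu+O(\lambda+\omega).$$

**Remark.** Under SETH, the coefficient 1 of $\mu(T)$ in Theorem 7 cannot be lowered. Take $s$ pairwise nonadjacent hubs and any number of paths on $k-1$ vertices, and join one end of each path to all hubs. Let $T$ list the hubs first and then follow each path from that end. The graph is bipartite, and counting vertices on paths gives $\lambda\le2s+2k$, $\omega(T)\le s$ and $\mu(T)\le s(k+2s)$. Each attached path has load $sk$. By Theorems 2 and 7, the exponent of this family lies between $sk$ and $sk+O(s^2+k)$. The ratio of these bounds tends to one for $k=s^2\to\infty$.

## 5 Related Work

The closest work is [19], with its predecessor [18] and its continuations [20, 21]. Their exact algorithms require tree primal graphs. On trees, an exponent linear in the diameter already appears in [20], and Corollary 8 shows that this is optimal for each tree. Kurscheidt et al. [11] adapt message passing to MAP inference, again on trees of bounded diameter. For finite domains, Marx [13] proved under ETH that treewidth determines the exponent of every recursively enumerable class of primal graphs up to a logarithmic factor. Our question is the analogue for hybrid domains.

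Wu et al. [16] show that bounded treewidth makes Fourier–Motzkin elimination singly exponential in the number of eliminated variables. Deeds, Merkl and Suciu [7] introduce width measures for sum-product queries that generalize $k$-SUM. Briański et al. [3] relate the minimal dependencies of a matrix to its depth parameters, with applications to integer programming.

Several ingredients of our proofs are borrowed:

- Encoding subset sums by thin intervals is the idea of [19].
- Grouping items or variables into lists follows Williams [15] and Pătraşcu and Williams [14].
- Keeping only minimal dependencies is a classical redundancy rule in Fourier–Motzkin elimination [10].
- Proposition 4 is a form of the classical piecewise polynomiality of parametric polytope volumes [5]. We include a proof that covers degenerate inputs.
- Extracting a tree from a minimal dependency is a linear-algebraic version of Lovász's theorem on hypergraphs and forests [12].
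- The cell count uses deletion and restriction [17], and the search for a pseudo tree follows [1].

To our knowledge, the use of $\lambda$ and $\mu$ to measure inference, and the resulting bounds for general primal graphs, are new.

## 6 Conclusions

The line-tree number governs the cost of exact hybrid inference. Under the stated hypotheses, it determines the exponent of every graph of bounded treewidth up to a constant factor, and it decides which graph classes admit quasi-polynomial inference. Balanced trees are one such class among many, and others have loops and unbounded treewidth. For hierarchical models, the load determines the exponent up to a constant factor at every treewidth.

For an individual graph of large treewidth, our bounds can differ by a factor of order $\mathrm{tw}(G)$. Both extremes occur, and the load does not close the gap, since $\mu(K_n)$ is quadratic in $n$ while $e(K_n)=O(n)$. Finding a parameter that closes it remains open.

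## Appendix A: Proofs

The reductions share two conventions.

For an affine function $\sigma$, a set $L=\{s_1<\dots<s_r\}\subset\mathbb Z$ and $0<\varepsilon\le\frac12$, write $\sigma\approx_\varepsilon L$ for the CNF
$$(\sigma>s_1-\varepsilon)\wedge(\sigma<s_r+\varepsilon)\wedge\bigwedge_{i<r}\big(\sigma<s_i+\varepsilon\;\vee\;\sigma>s_{i+1}-\varepsilon\big).$$
It says that $\sigma$ lies in one of the disjoint intervals $(s_i-\varepsilon,s_i+\varepsilon)$. Membership in any finite union of disjoint bounded open intervals is written in the same way.

Suppose that the variables of each clause of a formula form a clique of $G$. To *pad* the formula to $G$, confine each unused vertex of $G$ to $(0,1)$, and add the valid clause $(X\le X')\vee(X>X')$ for each edge $XX'$. The primal graph becomes exactly $G$, and the volume is unchanged.

### A.1 THEOREM 1 (Line trees make MI hard)

Root a line tree of size $k$ at a junction $0$, and number the other junctions $1,\dots,k$. Let $Y_i$ label the edge from $i$ to its parent. Define
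$$\sigma_i=Y_i-\sum_{j\in\mathsf{ch}(i)}Y_j\quad(1\le i\le k),\qquad \sigma_0=-\sum_{j\in\mathsf{ch}(0)}Y_j. \tag{2}$$

**Claim 11.** *The variables of each $\sigma_i$ form a clique of $G$. Each $Y_i$ is the sum of $\sigma_j$ over the subtree of $i$, and $\sum_{i=0}^k\sigma_i=0$. The map $(Y_1,\dots,Y_k)\mapsto(\sigma_1,\dots,\sigma_k)$ is a volume-preserving bijection.*

*Proof.* The variables of $\sigma_i$ label the edges at junction $i$, so they are pairwise adjacent. The sums telescope. When children are listed before parents, the map is triangular with unit diagonal. ∎

*Proof of Theorem 1.* Take the formula
$$(\sigma_0\approx_{1/2}L_0)\wedge\bigwedge_{i=1}^k(\sigma_i\approx_{1/(2k)}L_i).$$
Add the bounds $|Y_i|\le1+\sum_j\max_{s\in L_j}|s|$, which it already implies by Claim 11, and pad to $G$.

In the coordinates $\sigma_1,\dots,\sigma_k$, the last $k$ constraints define disjoint open cubes of volume $k^{-k}$, one for each $(s_1,\dots,s_k)\in L_1\times\dots\times L_k$. On such a cube, $|\sigma_0+s_1+\dots+s_k|<\frac12$. So the first constraint holds on the whole cube if $-(s_1+\dots+s_k)\in L_0$, and nowhere on it otherwise. This proves the identity.

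(a) Counting the subsets of $k$ positive integers $c_1,\dots,c_k$ with sum $S$ is #P-complete; it is the problem used in [19]. Take $L_0=\{-S\}$ and $L_i=\{0,c_i\}$.

(b) The standard reduction [4] turns a $\nu$-formula into an equivalent subset sum instance with at most $4\nu$ items of $O(\nu)$ bits each. Let $k=\lambda(G)$, and divide the items into $k+1$ groups of size at most $\lceil4\nu/k\rceil$. Let $L_i$ be the set of subset sums of group $i$, and subtract the target from every element of $L_0$.

The resulting $\Delta$ has positive volume exactly when the $\nu$-formula is satisfiable. Its size and construction time are at most
$$2^{4\nu/\lambda(G)}\,(\nu n)^{O(1)}. \tag{3}$$
An $O(N^c)$ algorithm for the fixed graph $G$, with $c\ge1$, thus decides $\nu$-formulas in time $2^{4c\nu/\lambda(G)}\nu^{O(1)}$. ETH forces $4c/\lambda(G)\ge\gamma$. ∎

### A.2 THEOREM 2 (Repeated subgraphs attain their load)

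Fix a digit length $b\ge1$ and a connected set $D$. Give each $Y\in\partial D$ a number $k_Y$ of digits, with $2\le k_Y\le n$, and call $Y$ a *register*. For an integer $0\le a<2^{bk_Y}$, let $a[1],\dots,a[k_Y]$ be its digits in base $2^b$, least significant first.

A *test* on $Y$ consists of:

- a line tree of size $k_Y$ in which $Y$ labels an edge at a leaf and all other labels lie in $D$;
- nonempty sets $A_1,\dots,A_{k_Y}\subseteq\{0,\dots,2^b-1\}$.

An integer $a$ *passes* the test if $0\le a<2^{bk_Y}$ and $a[p]\in A_p$ for all $p$. An *option* is a set of tests whose line trees use pairwise disjoint subsets of $D$.

**Claim 12.** *Given $J\ge1$ options, one can construct in time $J2^b(b+n+\log J)^{O(1)}$ a CNF over $D\cup\partial D$ with the following properties.*

1. *Every literal is a strict inequality, the variables of every clause form a clique, and the variables of $D$ are bounded by unit clauses.*
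2. *An integer assignment to the registers that passes all tests of some option extends to a model.*
3. *For every model there is an option such that, for each of its tests, the value of the register is at distance less than $\frac12$ from an integer that passes the test.*

*Proof.* Put $U=2^{bn}$, $o_j=3jU$ and $I_j=(o_j-1,o_j+U)$ for $j=1,\dots,J$. These intervals have disjoint closures. To *guard* a CNF by $(Z,j)$, add the literals $Z<o_j-1$ and $Z>o_j+U$ to each of its clauses. The guarded CNF is equivalent to the original when $Z\in I_j$, and is true when $Z$ lies in another of the intervals.

We impose three kinds of constraints.

(i) Each $Z\in D$ lies in $I_1\cup\dots\cup I_J$.

(ii) For each $j$ and each ordered pair $Z,Z'$ of adjacent vertices of $D$, we impose $Z'\in I_j$, guarded by $(Z,j)$.

(iii) For each $j$ and each test of option $j$, on a register $Y$, root its line tree at the leaf of the edge $Y$. Form $\sigma_1,\dots,\sigma_{k_Y}$ as in (2), with every $Z\in D$ replaced by $Z-o_j$. Since $k_Y\ge2$, every junction $p\ge1$ meets an edge labeled by some $Z_p\in D$. We impose
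$$\sigma_p\approx_{1/(2k_Y)}2^{b(p-1)}A_p,\quad\text{guarded by }(Z_p,j).$$

Property 1 and the time bound follow from the construction and Claim 11.

In a model, (i), (ii) and the connectivity of $D$ put all variables of $D$ in a single interval $I_j$. So the constraints (iii) of option $j$ hold without their guards. Claim 11 gives $Y=\sum_{p\ge1}\sigma_p$, and the $k_Y$ errors add up to less than $\frac12$. This is Property 3.

For Property 2, suppose that option $j$ is passed. For each of its tests, let $a$ be the value of the register. If $Z\in D$ labels the edge above junction $p$, set
$$Z=o_j+\sum_{p'\text{ in the subtree of }p}2^{b(p'-1)}a[p'].$$
The trees use disjoint parts of $D$, so these settings do not conflict. Set the remaining variables of $D$ to $o_j$. All variables of $D$ now lie in $I_j$, and $\sigma_p=2^{b(p-1)}a[p]$ in every test of option $j$. The constraints of other options hold through their guards. ∎

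*Proof of Theorem 2.* We may assume $\partial D\ne\emptyset$. Let $\varphi$ be a Boolean $q$-CNF with $\nu$ variables and $t$ distinct nonempty clauses. Put $k_Y=\kappa(Y,D)$ and $b=\lceil\nu/\mu(D)\rceil$. The registers hold $b\mu(D)\ge\nu$ bits in total. Identify the variables of $\varphi$ with distinct bits.

In $G^t_D$, use one copy of $D$ for each clause, with one option for each literal of the clause. That option is a single test on the register holding the literal's bit. It restricts the digit containing the bit to values that make the literal true, and leaves the other digits free. Conjoin the formulas of Claim 12, confine the registers to $(-1,U)$, and pad. Call the result $\Delta$.

If $\varphi$ is satisfiable, Property 2 gives a model of $\Delta$. Conversely, take a model of $\Delta$. Replace each register $Y$ by the integer in $[0,2^{bk_Y})$ at distance less than $\frac12$ from it, or by $0$ if there is none. Such an integer is unique, so by Property 3 the resulting bits satisfy every clause.

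The models of $\Delta$ form an open set. Hence $\mathsf{MI}(\Delta)>0$ exactly when $\varphi$ is satisfiable.

For fixed $G$ and $q$, the size and construction time of $\Delta$ are at most $2^{\nu/\mu(D)}\nu^{O(1)}$. An $O(N^c)$ algorithm on $\mathcal C$ therefore decides $q$-SAT in time $2^{c\nu/\mu(D)}\nu^{O(1)}$, for every fixed $q$. ETH forces $c\ge\gamma\mu(D)$, and SETH forces $c\ge\mu(D)$. ∎

### A.3 THEOREM 3 (The treewidth factor is needed)

*Proof.* Start with $s$ pairwise nonadjacent hubs $Y_1,\dots,Y_s$. A *position* is a pair $(i,p)$ with $1\le i\le s$ and $1\le p\le k$. For each ordered triple $\pi=(\pi_1,\pi_2,\pi_3)$ of positions, add a tree $D_\pi$ with a center and three legs. Each leg is a path on $k-1$ vertices whose first vertex is adjacent to the center. If $\pi_r=(i,p)$, also join the first vertex of leg $r$ to $Y_i$. This is $G_{s,k}$.

Deleting the hubs leaves a forest, so the treewidth is at most $s+1$. The graph is bipartite, so $\lambda$ is the number of vertices on a longest path. A path without hubs has at most $2k-1$ vertices. Any other path has at most three vertices between consecutive hubs, and at most $k+1$ vertices before its first hub and after its last. Thus
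$$\lambda\le s+3(s-1)+2(k+1)\le4s+2k.$$

Given a $\nu$-formula $\varphi$, let each hub be a register with $k$ digits of $b=\lceil\nu/(sk)\rceil$ bits. Identify the variables of $\varphi$ with distinct bits. Assign each clause to a triple $\pi$ whose digits contain its variables.

The options of $D_\pi$ correspond to the triples $(d_1,d_2,d_3)$ of digit values that agree on repeated positions and satisfy all clauses assigned to $\pi$. If some $\pi$ has no such triple, $\varphi$ is unsatisfiable. A hub together with a leg is a path on $k$ vertices, and so supports a test. The option for $(d_1,d_2,d_3)$ uses leg $r$ to test that the digit at position $\pi_r$ equals $d_r$.

Apply Claim 12 to every $D_\pi$, bound the registers and pad. As in A.2, the result has positive volume exactly when $\varphi$ is satisfiable. Since $J\le2^{3b}$, its size and construction time are at most $2^{4\nu/(sk)}\nu^{O(1)}$ for fixed $s$ and $k$. ETH gives $e(G_{s,k})\ge\gamma sk/4$. ∎

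### A.4 PROPOSITION 4 (Messages are polynomial on cells)

*Proof.* Fix a cell $\Omega$. Every $g_C$ has constant sign on $\Omega$, where zero counts as a sign. A row with $a_h=0$ is a minimal dependency by itself, so its sign is constant on $\Omega$.

Let $R$ be the set of the other rows. For $\eta\in\{-1,1\}^R$, put
$$\Pi_\eta(y)=\{x:\eta_h\,h(x,y)\ge0\text{ for all }h\in R\}.$$
For each $y$, the zero sets of the rows in $R$ have measure zero. Away from them, $\eta$ and $\Omega$ determine the truth values of all atoms involved. Hence there are polynomials $p_\eta$ such that
$$\mathsf m_v(y)=\sum_\eta\int_{\Pi_\eta(y)}p_\eta(x,y)\,dx\qquad(y\in\Omega).$$
If $p_\eta\ne0$, then $\eta$ respects the bounds on the variables, and $\Pi(y)=\Pi_\eta(y)$ is bounded. It suffices to treat one such term.

We first show that the face lattice of $\Pi(y)$ is constant on $\Omega$. Call $B\subseteq R$ a basis if $(a_h)_{h\in B}$ is a basis of $\mathbb R^{D_v}$. The common zero $x_B(y)$ of its rows is an affine function of $y$. For $h\in R\setminus B$, the set $B\cup\{h\}$ contains a minimal dependency $C$ with $h\in C$. Evaluating $g_C$ at $x_B(y)$ gives
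$$g_C(y)=z_h\,h(x_B(y),y).$$
So every row has constant sign at $x_B(y)$ as $y$ ranges over $\Omega$.

In particular, neither the condition $x_B(y)\in\Pi(y)$ nor the set $E_B$ of rows vanishing at $x_B(y)$ depends on $y$. The vertices of $\Pi(y)$ correspond to the distinct sets $E_B$ with $x_B(y)\in\Pi(y)$. Each nonempty face is obtained by setting some set $E$ of rows to zero, and its vertices are those with $E\subseteq E_B$. Thus the face lattice, and with it the dimension, is constant on $\Omega$.

If $\Pi(y)$ is empty or not full-dimensional, the integral is zero throughout $\Omega$. Otherwise take the barycentric subdivision, representing each nonempty face by the average of its vertices. Its full-dimensional simplices are indexed by the maximal chains of faces, independently of $y$. Their vertices are affine in $y$, and they are nondegenerate for every $y\in\Omega$.

Map the standard simplex affinely onto one of them. The Jacobian determinant is a polynomial in $y$ with no zero on the connected set $\Omega$, so its absolute value is a polynomial there. The pulled-back integrand is a polynomial as well. Integrating over the standard simplex and summing gives a polynomial in $y$. ∎

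### A.5 PROPOSITION 5 (Walls come from line trees)

*Proof.* Let $|C|=k+1$. The matrix with rows $z_ha_h$, $h\in C$, has rank $k$, and its rows sum to zero. Choose $k$ linearly independent columns $c_1,\dots,c_k\in\mathbb Q^C$. They belong to distinct variables $Z_1,\dots,Z_k\in D_v$.

The entries of $c_i$ sum to zero. So $c_i$ is a linear combination of differences $\mathbf 1_h-\mathbf 1_{h'}$ of unit vectors, where $h$ and $h'$ both involve $Z_i$. For $i=1,\dots,k$ in turn, replace $c_i$ by one of these differences while keeping the $k$ vectors independent. This is possible because $c_i$ is outside the span of the other $k-1$ current vectors, so one of its differences is too.

We obtain $k$ pairs $\{h,h'\}$ with independent difference vectors. Viewed as edges on $C$, they are distinct and contain no cycle. They therefore form a spanning tree of $C$. Label its $i$th edge by $Z_i$.

If $g_C$ depends on $Y$, then some $h\in C$ involves $Y$. Attach a new leaf to $h$ by an edge labeled $Y$. The labels at any junction $h'\in C$ all occur in the atom of $h'$, so they are pairwise adjacent in $G$. We have built a line tree of size $k+1$ that witnesses $|C|\le\kappa(Y,D_v)$.

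There are fewer than $N$ rows, and hence at most $N^j-1$ nonempty sets of at most $j$ rows. So there are at most $N^{\lambda(G)}$ walls, and at most $N^{\kappa(Y,D_v)}-1$ of them involve a given $Y$.

Next, an arrangement of hyperplanes has at most as many regions as it has subsets with linearly independent normals, counting the empty set. This follows by induction on the number of hyperplanes, for all dimensions at once. Adding a hyperplane $H$ increases the number of regions by the number of regions of the arrangement induced on $H$. Fix a preimage of each induced hyperplane. Taking preimages and adding $H$ then maps the independent subsets of the induced arrangement injectively to independent subsets that contain $H$.

Finally, the normals of an independent set of walls have a nonzero maximal minor. A nonzero term of that determinant matches the walls to distinct variables that they involve. The set can thus be described by choosing, for each $Y\in W_v$, either nothing or one wall involving $Y$. The number of cells is at most
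$$\prod_{Y\in W_v}N^{\kappa(Y,D_v)}=N^{\mu(D_v)}.\qquad∎$$

### A.6 PROPOSITION 6 (Comparing the parameters)

*Proof.* Write $\lambda=\lambda(G)\ge2$. Capacities lie between $2$ and $\lambda$, so $\omega(T)\le\mu(T)\le\lambda\,\omega(T)$. A pseudo tree of minimum width gives $\mu(G)\le\lambda\,\mathrm{tw}(G)$.

A depth-first search forest is a pseudo tree in which every vertex forms a path of $G$ with its ancestors. Its width is less than $\lambda$, so $\mathrm{tw}(G)<\lambda$.

Let $S$ be the label set of a line tree of size $\lambda$. It is connected in $G$. Let $v$ be the deepest vertex of $T$ with $S\subseteq D_v$. Then $v\in S$, since otherwise $S$ would lie in the subtree of a child.

Deleting the edge labeled $v$ splits the line tree into two parts, one of which has at least $(\lambda-1)/2>0$ edges. The labels of that part are connected, so they lie in $D_c$ for a single child $c$ of $v$. Restoring the edge $v$ to this part shows that $\mu(T)\ge\kappa(v,D_c)\ge(\lambda+1)/2$. ∎

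### A.7 THEOREM 7 (Correctness and complexity of LT-WMI)

**Claim 13.** *For every $v$ and every cell $\Omega$ of $v$, we have $P_{v,\Omega}=\mathsf m_v$ on $\Omega$.*

*Proof.* We use induction from the leaves. On a small ball around $y^*$ inside $\Omega$, the order of the $\rho_i$ is fixed, and the members of $F_v$ that are free of $x_v$ have fixed nonzero signs. Over this ball, every member of $F_v$ therefore has a fixed nonzero sign on the strip $\rho_i(y)<x_v<\rho_{i+1}(y)$.

On the strip, the atoms assigned to $v$ have fixed truth values, and $x_{W_c}$ stays in one cell of each child $c$. By induction, the last integrand in (1) equals $p_i$ there. It vanishes for $x_v<\rho_1(y)$ and for $x_v>\rho_r(y)$, because the two bounds on $X_v$ are among the $\rho_i$.

Thus $P_{v,\Omega}=\mathsf m_v$ on the ball. By Proposition 4 both are polynomials on $\Omega$, so they agree on all of $\Omega$. ∎

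Write $\lambda=\lambda(G)$ and $\omega=\omega(T)$. Call a quantity *small* if it is at most $N^{O(\lambda+\omega)}$, with an absolute constant.

**Claim 14.** *Every polynomial formed by Algorithm 1 has a small number of monomials, and its coefficients have small bit length.*

*Proof.* The degrees of all weights sum to at most $N$, and each integration adds at most one to the degree. Different children use disjoint sets of weights and variables of integration. So all degrees are at most $d=2N$. Each polynomial has at most $\omega+1$ variables, and hence at most $(d+1)^{\omega+1}$ monomials.

By Cramer's rule, each wall has a defining function with integer coefficients of $N^{O(1)}$ bits. We use these functions in $F_v$. Proposition 5 gives $|F_v|\le N^{\lambda+2}$.

*Denominators.* Let $Q_0$ be the product of all denominators in the weights. Let $Q_1$ be the product, over all $v$ and all $f\in F_v$ that involve $x_v$, of the absolute value of the coefficient of $x_v$ in $f$. Put $Q=Q_0\cdot d!\cdot Q_1^{\,d}$. Its bit length is small.

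We show by induction that $Q^{|D_v|}P_{v,\Omega}$ has integer coefficients. Since $\sum_{c\in\mathsf{ch}(v)}|D_c|=|D_v|-1$, every $Q_0Q^{|D_v|-1}p_i$ has integer coefficients. Taking an antiderivative introduces denominators that divide $d!$. Substituting a bound $\rho_j$ introduces denominators that divide $Q_1^{\,d}$. So all terms of the sum in step 4 have the common denominator $Q^{|D_v|}$.

*Magnitudes.* Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative. Choose $M=2^{N^{O(1)}}$ that bounds the norms of all $\rho_j$ and of all polynomial pieces of all $f_v$. Taking the antiderivative term by term does not increase the norm, and substituting $\rho_j$ multiplies it by at most $M^d$. By induction,
$$\|P_{v,\Omega}\|\le\big(2N^{\lambda+2}M^{d+1}\big)^{|D_v|}.$$

Together the two estimates give small bit lengths. They also cover the partial products and sums formed along the way. ∎

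*Proof of Theorem 7.* Claim 13 gives correctness. We bound the time of each step.

*Walls.* Compute $\lambda$ by trying all labeled trees of size $k=1,2,\dots$ until no line tree is found. This is valid because deleting a leaf of a line tree leaves a line tree, and it takes time $N^{O(\lambda)}$. By Proposition 5, all walls are then found by applying Gaussian elimination to every set of at most $\lambda$ rows.

*Cells.* Insert the walls of $v$ one at a time, maintaining the sign vectors of the nonempty open regions. Test both extensions of each sign vector by linear programming. No intermediate list is longer than the final one, so the time is the number of cells times a small factor. This also gives a rational point $y^0$ of small bit length in each cell. Store the sign vectors in a binary trie, so that locating a point takes small time.

*Sample points.* If $W_v\neq\emptyset$, consider the curve
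$$y^0+(\theta,\theta^2,\dots,\theta^{|W_v|}).$$
From the values of the wall functions at $y^0$, compute a rational $\theta_0>0$ of small bit length such that the curve stays in the cell for $0<\theta\le\theta_0$. Step 2 must avoid the zeros of at most $|F_v|^2$ nonzero affine functions. Each restricts to a nonzero polynomial of degree at most $\omega$ on the curve. So one of the values $\theta=\theta_0/j$, for $1\le j\le\omega|F_v|^2+1$, gives a valid $y^*$.

*Integration.* Steps 3 and 4 perform a small number of lookups and polynomial operations. By Claim 14, each takes small time.

There are at most $nN^{\mu(T)}$ cells in total. The running time is therefore $N^{\mu(T)+O(\lambda+\omega)}$.

*Finding a pseudo tree.* For $k=1,2,\dots$, list the components of $G-W$ for all vertex sets $W$ with $|W|\le k$. Every connected set $D$ with $\mu(D)\le k$ is listed, since it is a component of $G-\partial D$ and $|\partial D|\le k$. Keep exactly the sets of load at most $k$. They can be recognized by trying all line trees of size at most $k+1$.

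Process the remaining sets by increasing size. Mark $D$ if there is a $v\in D$ such that all components of $D\setminus\{v\}$ are marked. By induction, $D$ is marked exactly when it has a pseudo tree all of whose subtrees have load at most $k$. Stop when all components of $G$ are marked. This happens at $k=\mu(G)$, and round $k$ takes time $N^{O(k)}$.

The final chain of bounds follows from Proposition 6. ∎

### A.8 COROLLARIES 8–10 (The boundaries of tractability)

*Proof of Corollary 8.* The two bounds are Theorems 1(b) and 7.

For $k\ge s$, the graph $G_{s,k}$ has $\lambda\cdot\mathrm{tw}\le(4s+2k)(s+1)\le12sk$. So Theorem 3 matches the upper bound.

For $K_n$ we have $\lambda=n$, and any problem on $n$ variables can be solved in time $N^{O(n)}$ as follows. The atoms cut the bounding box into at most $N^n$ polytopes. Each has fewer than $N$ facets, so its barycentric subdivision has at most $N^n$ full-dimensional simplices. On each simplex the integrand is a polynomial of degree at most $N$, which can be expanded and integrated in time $N^{O(n)}$. Adding the resulting rational numbers takes time $N^{O(n)}$ as well. ∎

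*Proof of Corollary 9.* The "if" directions follow from the running time $N^{O(\lambda^2)}$, since $n\le N$. Non-uniform ETH implies ETH, so Theorem 1(b) gives the converse in (a).

Suppose that MI on $\mathcal C$ can be solved in time $t(N)$, with $t$ nondecreasing. Take $G\in\mathcal C$ with $n$ vertices, and put $\nu=\lambda(G)\le n$. By (3), $\nu$-formulas reduce in time $n^{c}$ to MI problems on $G$, for an absolute constant $c$.

Hardwiring $G$ and a largest line tree yields a Boolean circuit of size $(n\cdot t(n^c))^{O(1)}$ that decides $\nu$-formulas. Non-uniform ETH then gives
$$\lambda(G)=O\big(\log n+\log t(n^c)\big).$$
The right side is polylogarithmic in $n$ when $t$ is quasi-polynomial, and is $n^{o(1)}$ when $t(N)=2^{N^{o(1)}}$. ∎

*Proof of Corollary 10.* The upper bounds follow from Theorem 7 and Proposition 6.

For $(G,T)\in\mathcal P$, choose $v$ with $\mu(D_v)=\mu(T)$. This load is positive, so $v$ is not a root. Hence $\mathcal P$ contains every graph $G^t_{D_v}$ together with the corresponding pseudo tree, which the reduction of Theorem 2 can output as well. That theorem gives $e(\mathcal P)\ge\gamma\mu(T)$ under ETH and $e(\mathcal P)\ge\mu(T)$ under SETH. Taking the supremum over $\mathcal P$ completes the proof. ∎
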